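# On the role of the minimal martingale measure in risk-sensitive asset management without short selling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande linked the minimal martingale measure of the Kuroda–Nagai factor model to the no-regret strategy, in which an investor who cannot sell short holds only the bond. We ask how much long-run risk-sensitive growth this strategy gives up when the risk aversion $\theta$ is large. We assume that the factor is stable under the physical measure, and that its spanned part has no imaginary-axis eigenvalue under the minimal martingale measure. The loss is then $O(1/\theta)$ unless, under the latter measure, the factor has a real unstable mode whose noise is that of a long-only portfolio. If such a mode exists, the loss is asymptotic to $2C_*\log\theta/\theta$. The constant $C_*>0$ is the value of a deterministic game, which we solve explicitly for one stock and at most two factors. If independent noise of size $\varepsilon\to0$ is added to the factor, the same law holds with $\log\min(\theta,\varepsilon^{-2})$ in place of $\log\theta$.

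**Keywords:** risk-sensitive asset management; minimal martingale measure; short-selling constraint; differential game; stability.

## 1. Introduction

A risk-sensitive investor with risk aversion $\theta>0$ and unit initial wealth ranks a strategy $h$, with wealth process $V^h$, by
$$J(h,T;\theta)=-\frac1\kappa\log E\big[V^h(T)^{-\kappa}\big],\qquad \kappa=\theta/2. \tag{1.1}$$
We study the best growth rate of this criterion when short selling is forbidden, letting first $T$ and then $\theta$ tend to infinity.

The Gaussian factor model for (1.1) is due to Bielecki and Pliska [1] and, with correlated noise, to Kuroda and Nagai [12]. Davis and Lleo [5] treat portfolio constraints on a finite horizon. For large risk aversion the closest results are the following.

- On a fixed horizon and without constraints, Nutz [14] shows that optimal positions are of order $1/\theta$.
- Hata, Nagai and Sheu [9, Proposition 2.7] show that the unconstrained long-run rate tends to the interest rate if the factor is stable under the minimal martingale measure.
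- Puhalskii and Stutzer [15] remove that stability condition from the unconstrained shortfall problem, but require nondegenerate unspanned noise.
- Kaise and Sekine [10] obtain a linear-quadratic game by letting the factor noise vanish as risk aversion grows.

We know of no earlier sharp asymptotics for the long-run problem without short selling, where the Riccati method is unavailable.

The market has a bond with constant rate $r$, $m$ stocks and $n$ factors. The cumulative excess returns $R$, given by $dR^i=dS^i/S^i-r\,dt$ and $R(0)=0$, and the factor $X$ satisfy
$$dR=\delta\,dt+\Sigma\,dW,\quad \delta=a-r\mathbf 1+AX,\qquad dX=(b+BX)\,dt+\Lambda\,dW+\varepsilon\,d\tilde W. \tag{1.2}$$
Here $W$ and $\tilde W$ are independent Brownian motions of dimensions $n+m$ and $n$, $\Sigma\Sigma'$ is positive definite, $X(0)$ is deterministic and $\varepsilon\in[0,1]$. The case $\varepsilon=0$ is the general model of [12]. Inequalities and positive parts of vectors are taken coordinatewise.

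Let $\mathcal H_+$ be the set of progressively measurable proportions $h\ge0$ with locally square integrable paths. The excess log-wealth
$$\mathcal L_T(h)=\log V^h(T)-rT=\int_0^Th'dR-\frac12\int_0^T|\Sigma'h|^2dt \tag{1.3}$$
is concave in $h$ and vanishes at $h=0$.

Put $\Sigma^\dagger=\Sigma'(\Sigma\Sigma')^{-1}$, $P_0=I-\Sigma^\dagger\Sigma$ and $b_0=b-\Lambda\Sigma^\dagger(a-r\mathbf 1)$. Then
$$dX=(b_0+GX)\,dt+\Lambda\Sigma^\dagger dR+\Lambda P_0\,dW+\varepsilon\,d\tilde W,\qquad G=B-\Lambda\Sigma^\dagger A. \tag{1.4}$$
Under the minimal martingale measure the last three terms are martingales, so $G$ is the drift matrix of the factor under that measure. Kuroda and Nagai assume that $G$ is stable. Fleming and Sheu [7] and Föllmer and Schweizer [8] noted that the role of this measure was unexplained.

Deshpande [6] approached the matter through a finite-horizon game in which the market chooses the measure. He concluded that, under the minimal martingale measure, an investor who cannot sell short takes $h=0$. In that game a change of measure is free, so the conclusion does not depend on the spectrum of $G$. Our question is how far $h=0$ is from optimal for (1.1) itself, and which property of $G$ decides this.

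**Definition 1.1.** A *long mode* is a vector $\phi\in\mathbb R^n\setminus\{0\}$ such that
$$\phi'G=\lambda\phi'\ \text{ for some real }\lambda>0,\qquad \phi'\Lambda=h_0'\Sigma\ \text{ for some }h_0\in\mathbb R^m_+.$$

Let $\mathcal S$ be the largest $G'$-invariant subspace of $\{\phi:\phi'\Lambda P_0=0\}$. We call it the spanned part: for $\varepsilon=0$ and $\phi\in\mathcal S$, the process $\phi'X$ is determined by past returns. Throughout we make the following assumption.

**(A)** $B$ is stable, and $G'|_{\mathcal S}$ has no eigenvalue on the imaginary axis.

Under (A), Theorem 2.2 shows that the loss from holding the bond acquires a logarithmic factor exactly when a long mode exists, and it identifies the constant. The argument runs as follows.

**Key steps**

**Step 1.** We read (1.1) as a game (GI), introduce a deterministic game (GII), and state the theorem.

**Step 2.** We decide when (GII) has positive value, prove a verification lemma for it, and solve it in low dimensions.

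**Step 3.** We turn a strategy for (GII) into a measure for the market. This gives the upper bound.

**Step 4.** We construct a portfolio that attains this bound with neither short selling nor borrowing.

The letters $c,\gamma$ denote positive constants that depend only on the model. A constant $c_\Delta$ may also depend on a mesh $\Delta\in(0,1]$ and on choices made before it. None of them depends on $\theta$, $\varepsilon$ or $T$.

## 2. The long-run game and an auxiliary deterministic game

***Step 1.*** A *market control* is a progressively measurable pair $(u,\tilde u)$ such that, on each $[0,T]$,
$$|u(t)|+|\tilde u(t)|\le u_0(t)+\mathrm{const}\cdot\sup_{s\le T}|X(s)|,$$
where $\int_0^Tu_0^2\,dt$ is bounded. Since $X$ is Gaussian, Novikov's condition holds on short intervals. By [11, Corollary 3.5.14], on each $[0,T]$ there is an equivalent measure $\mathbb Q$ under which $W^Q=W-\int u\,dt$ and $\tilde W^Q=\tilde W-\int\tilde u\,dt$ are independent Brownian motions. The mean excess return under $\mathbb Q$, and the relative entropy of $\mathbb Q$, are
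$$y=\delta+\Sigma u,\qquad \mathrm{Ent}_T=\frac12E^Q\int_0^T(|u|^2+|\tilde u|^2)\,dt.$$

**Game (GI).** *The investor chooses $h\in\mathcal H_+$ to maximize $E^Q\log V^h(T)+\mathrm{Ent}_T/\kappa$, and the market chooses $\mathbb Q$ to minimize it.*

This is the usual free energy–entropy reading of (1.1); see Lleo and Runggaldier [13]. As $\theta\to\infty$, a change of measure becomes free, as it is in [6]. We need only one side of the duality.

**Lemma 2.1.** *For every market control and every $h\in\mathcal H_+$,*
$$\kappa\,\big(J(h,T;\theta)-rT\big)\le c\kappa\,E^Q\int_0^T|y^+|^2dt+\mathrm{Ent}_T.$$

*Proof.* Since $h\ge0$, we have $h'y\le\frac14|\Sigma'h|^2+c|y^+|^2$. Hence
$$\mathcal L_T(h)\le c\int_0^T|y^+|^2dt+2\log\mathcal E_T, \tag{2.1}$$
where $\mathcal E$ is the stochastic exponential of $\frac12\int h'\Sigma\,dW^Q$. As $E^Q\mathcal E_T\le1$, we have $E^Q\log\mathcal E_T\le0$. Jensen's inequality gives $-\log Ee^{-\kappa\mathcal L_T}\le\kappa E^Q\mathcal L_T+\mathrm{Ent}_T$, and the claim follows. ∎

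Put $H=\Sigma-AB^{-1}\Lambda$, $\Omega=HH'$ and $\bar\delta=a-r\mathbf 1-AB^{-1}b$. Integrating (1.2) gives
$$R(T)=\bar\delta T+HW(T)-\varepsilon AB^{-1}\tilde W(T)+AB^{-1}(X(T)-X(0)). \tag{2.2}$$
So $\Omega$ is the long-run covariance of returns when $\varepsilon=0$.

This matrix is invertible. Indeed, if $h'H=0$, then $\phi'=h'AB^{-1}$ satisfies $\phi'\Lambda=h'\Sigma$ and $\phi'G=0$. Assumption (A) forces $\phi=0$, and so $h=0$. We write $\|k\|^2=k'\Omega^{-1}k$.

The market can lower mean excess returns by $k$ at entropy rate $\frac12\|k\|^2$. It then has room to raise them by up to $k$ in response to shocks. The next game asks how much room it needs.

**Game (GII).** *A disturbance is a compactly supported $w\in L^2(\mathbb R_+;\mathbb R^{n+m})$ with $\int|w|^2\le1$. Call $k\in\mathbb R^m_+$ a **reserve** if there is a nonanticipating map $w\mapsto u\in L^2_{\rm loc}$ such that, for every disturbance, the solution of*
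$$\dot x=Bx+\Lambda(u+w),\qquad x(0)=0,$$
*satisfies $Ax+\Sigma u\le k$ a.e. and $x(t)\to0$. The value of the game is*
$$C_*=\inf\{\|k\|^2:\ k\text{ is a reserve}\}.$$

Nonanticipating means that $u|_{[0,t]}$ depends only on $w|_{[0,t]}$. Taking $u=0$ shows that $C_*<\infty$.

Let $\mathcal H_0\subset\mathcal H_+$ consist of the strategies that are a fixed function of $X(t)$ and satisfy $\mathbf 1'h\le1$. Define
$$\underline\rho=\sup_{h\in\mathcal H_0}\liminf_{T\to\infty}\frac{J(h,T;\theta)}T,\qquad \overline\rho=\limsup_{T\to\infty}\sup_{h\in\mathcal H_+}\frac{J(h,T;\theta)}T .$$
Clearly $r\le\underline\rho\le\overline\rho$.

**Theorem 2.2.** *Assume* (A).

(i) *If there is no long mode, then $\overline\rho-r\le c/\theta$ for all $\theta>0$ and $\varepsilon\in[0,1]$.*

(ii) *If there is a long mode, then $0<C_*<\infty$. As $\kappa_*:=\min(\theta/2,\varepsilon^{-2})\to\infty$, with $\varepsilon=0$ allowed,*
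$$\underline\rho-r\ \sim\ \overline\rho-r\ \sim\ \frac{2C_*\log\kappa_*}{\theta}.$$

**Remark 2.3.** The order in (i) is attained whenever some $\bar\delta^i>0$. By (2.2), a suitable constant position of order $1/\theta$ in stock $i$ earns it.

## 3. A spectral criterion and a verification lemma for game GII

***Step 2.*** Let the rows of the $d\times n$ matrix $\Pi$ form a basis of the unstable spectral subspace of $G'|_{\mathcal S}$. Then $\Pi G=U\Pi$ for a matrix $U$ whose eigenvalues all have positive real part. With $L=\Pi\Lambda\Sigma^\dagger$ we have
$$\Pi\Lambda=L\Sigma,\qquad \Pi B=U\Pi+LA .$$
The pair $(U,L)$ is controllable, because a left eigenvector of $U$ annihilating $L$ would give an unstable eigenvalue of $B$. By (1.4), the process $Y=\Pi X+U^{-1}\Pi b_0$ satisfies
$$dY=UY\,dt+L\,dR+\varepsilon\Pi\,d\tilde W. \tag{3.1}$$
Similarly, in (GII) the variables $z=\Pi x$ and $y=Ax+\Sigma u$ satisfy
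$$\dot z=Uz+L(y+\Sigma w),\qquad z(0)=0. \tag{3.2}$$

The space $\mathcal S^\perp\subset\ker\Pi$ is the reachable subspace of $(G,\Lambda P_0)$. By (A), $G$ induces a stable map on $\ker\Pi/\mathcal S^\perp$. Pole placement on $\mathcal S^\perp$ therefore gives a matrix $K=P_0K$ such that
$$\Sigma K=0,\qquad \Pi\Lambda K=0,\qquad G+\Lambda K\text{ is stable on its invariant subspace }\ker\Pi. \tag{3.3}$$

Let $\mathcal K$ be the convex cone of vectors $\int_0^\infty e^{-Us}Lp(s)\,ds$, where $p\ge0$ is bounded and compactly supported. These are the states of $\dot z=Uz+Ly$ that a bounded input $y\le0$ can bring to zero in finite time. The dual cone is
$$\mathcal K^*=\{v:\ f_v(s):=L'e^{-U's}v\ge0\text{ for all }s\ge0\}.$$
The first assertion below is a case of Brammer's criterion for controllability with one-sided inputs [3].

**Lemma 3.1.** *A long mode exists if and only if $\mathcal K\ne\mathbb R^d$. Every reserve $k$ satisfies*
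$$k'\int_0^\infty f_v\,ds\ \ge\ \Big(\int_0^\infty|\Sigma'f_v|^2ds\Big)^{1/2}\qquad(v\in\mathcal K^*). \tag{3.4}$$
*In particular, $C_*>0$ if a long mode exists.*

*Proof.* The long modes are the vectors $\Pi'v$ with $v$ a real eigenvector of $U'$ and $L'v\ge0$. They therefore correspond to the eigenvectors of $U'$ that lie in $\mathcal K^*$. Also, $\mathcal K\ne\mathbb R^d$ if and only if $\mathcal K^*\ne\{0\}$.

The cone $\mathcal K^*$ is closed and convex, and by controllability it contains no line. It is invariant under $(U')^{-1}=\int_0^\infty e^{-U's}ds$. If it is nonzero, Brouwer's theorem on a compact base of the cone gives an eigenvector in it.

For (3.4), note that $z(t)\to0$ in (3.2), so $\int_0^tf_v'(y+\Sigma w)\,ds\to0$. As $y\le k$ and $f_v\ge0$, this gives $k'\int f_v\ge-\int f_v'\Sigma w$. Take the supremum over $w$. Finally, $f_v\not\equiv0$ when $v\ne0$. ∎

The verification lemma allows the market to look one step ahead and to miss its target by a large distance.

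**Lemma 3.2.** *Let $k\in\mathbb R^m_+$, $\varrho\ge0$ and $1\le\tau\in\Delta\mathbb N$. Suppose that to each $w$ in the unit ball of $L^2[0,\tau]$ we can assign a square integrable input $y\le k$ such that*

1. *for each $j$, $y|_{[0,j\Delta]}$ depends only on $w|_{[0,j\Delta]}$;*
2. *the solution of* (3.2) *has $z(\tau)\in\mathcal K+\{\xi:|\xi|\le\varrho\}$.*

*Then $k+c(\sqrt\Delta+\varrho e^{-\gamma\tau})\mathbf 1$ is a reserve.*

*Proof.* By controllability, each $\xi\in\mathbb R^d$ equals $\int_0^1e^{-Us}Lp_\xi(s)\,ds$ for some $p_\xi$ with $|p_\xi|\le c_1|\xi|$. Put $\xi_0=c_1\varrho\int_0^1e^{-Us}L\mathbf 1\,ds$. Then $\xi_0+\xi\in\mathcal K$ whenever $|\xi|\le\varrho$.

Add to $y$ the fixed input $p_{e^{-U\tau}\xi_0}$ on $[0,1]$. It has size at most $c\varrho e^{-\gamma\tau}$ and adds $\xi_0$ to $z(\tau)$. Now $z(\tau)\in\mathcal K$, so a nonpositive input after time $\tau$ brings the state to zero in finite time. Call this whole procedure a *round*.

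Given a disturbance $w$, let $\hat w(t)=w(t-\Delta)$, with $\hat w=0$ on $[0,\Delta)$. Start a round at a grid time $t$ if $\hat w$ is not a.e. zero on $[t,t+\Delta]$ and no round started in $(t-\tau,t)$. That round handles $\hat w|_{[t,t+\tau]}$.

Let $y$ be the sum of the inputs of all rounds. At any time at most one round is within its first $\tau$ time units, and the others contribute nonpositive inputs. Hence $y\le k+c\varrho e^{-\gamma\tau}\mathbf 1$. There are finitely many rounds. By linearity, both $y$ and the solution $z$ of (3.2) with disturbance $\hat w$ vanish eventually.

Define
$$\dot{\hat x}=(G+\Lambda K)\hat x+\Lambda\Sigma^\dagger y+\Lambda\hat w,\quad \hat x(0)=0,\qquad u=\Sigma^\dagger(y-A\hat x)+K\hat x .$$
The delay makes $w\mapsto u$ nonanticipating. By (3.3), $A\hat x+\Sigma u=y$, $\Pi\hat x=z$ and $\hat x\to0$.

The state of (GII) is $x=\hat x+e$, where $\dot e=Be+\Lambda(w-\hat w)$, so $e\to0$. Since $|\int_0^t(w-\hat w)|\le\sqrt\Delta$, integration by parts gives $|e|\le c\sqrt\Delta$. As $Ax+\Sigma u=y+Ae$, the lemma follows. ∎

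**Proposition 3.3.** *Assume* (A) *and that a long mode exists.*

(a) *If $d=1$, then, with $\lambda$ and $h_0$ as in Definition 1.1,*
$$C_*=\min\big\{\|k\|^2:\ k\ge0,\ h_0'k\ge\sqrt{\lambda/2}\,|\Sigma'h_0|\big\}.$$

(b) *If $m=1$ and $d\le2$, then $C_*=\lambda\,\Sigma\Sigma'/(2\Omega)$, where $\lambda$ is the largest eigenvalue of $U$.*

*Proof.* Both lower bounds follow from (3.4) with $v$ an eigenvector for $\lambda$.

(a) Take $\Pi=\phi'$, so that $L=h_0'$. Let $k$ satisfy the constraints and put $z_*=h_0'k/\lambda$. With $p=k-y$, equation (3.2) reads
$$\dot z=\lambda(z+z_*)+h_0'\Sigma w-h_0'p.$$
Choose $p\ge0$ to reflect $z$ downwards at $0$. Then $p$ is nonanticipating and locally square integrable, and it vanishes while $z<0$. If $s\le t$ is the last zero of $z$, then
$$e^{-\lambda(t-s)}(z(t)+z_*)=z_*+\int_s^te^{-\lambda(t_1-s)}h_0'\Sigma w\,dt_1\ \ge\ z_*-\frac{|\Sigma'h_0|}{\sqrt{2\lambda}}\ \ge\ 0 .$$
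So $-z_*\le z\le0$ at all times. Apply Lemma 3.2 with $\varrho=z_*$, $\tau\to\infty$ and $\Delta\to0$.

(b) Only $d=2$ remains. The eigenvalues are real, say $0<\lambda_1\le\lambda$. By controllability we may choose coordinates in which
$$U=\begin{pmatrix}\lambda&0\\-1&\lambda_1\end{pmatrix},\qquad L=\begin{pmatrix}1\\0\end{pmatrix}.$$
The vector $e^{-Us}L$ lies in the positive quadrant, and its slope increases from $0$ to $\infty$. So the closure of $\mathcal K$ is that quadrant.

Control $z_1$ as in (a), with $k=(\lambda\Sigma\Sigma'/2)^{1/2}$. Since $\dot z_2=\lambda_1z_2-z_1$ and $z_1\le0$, we have $z_2\ge0$. Lemma 3.2 applies with $\varrho=z_*+1$. ∎

**Remark 3.4.** Take $m=n=1$, $\Lambda$ proportional to $\Sigma$, and $B<0<G$. Then $\Omega=\Sigma\Sigma'G^2/B^2$, and Theorem 2.2 reads
$$\overline\rho-r\ \sim\ \frac{B^2}{G}\cdot\frac{\log\min(\theta,\varepsilon^{-2})}{\theta}.$$

**Remark 3.5.** For $m=1$ the sign condition in Definition 1.1 can always be met by changing the sign of $\phi$. The logarithm then appears exactly when $U$ has a real eigenvalue. Oscillatory instability alone does not produce it, however strong it is.

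We have no closed formula for $C_*$ in general, and the formula in (b) fails for $d=3$. If $U$ is a Jordan block with eigenvalue $1$, then (3.4) with $f_v(s)=(s-2)^2e^{-s}$ gives $C_*\ge\frac{15}{16}\Sigma\Sigma'/\Omega$.

## 4. Solving game GI

***Step 3.*** We first construct the market's measures.

*Proof of Theorem 2.2(i).* By Lemma 3.1, $\mathcal K=\mathbb R^d$. Represent each of the $2d$ signed coordinate vectors by a nonnegative input, and take nonnegative combinations. This gives $\ell>0$ and functions $p(\xi,\cdot)\ge0$, continuous in $\xi$, such that
$$\int_0^\ell e^{-Us}Lp(\xi,s)\,ds=\xi,\qquad |p(\xi,s)|\le c|\xi|.$$
On $[j\ell,(j+1)\ell)$ set
$$y(t)=-p(Y(j\ell),t-j\ell),\qquad u=\Sigma^\dagger(y-\delta)+KX,\qquad\tilde u=0 .$$
If $d=0$, take $y=0$. The mean excess return under $\mathbb Q$ is $y\le0$.

By (3.1), $Y((j+1)\ell)$ consists only of the noise of the preceding block. So $E^Q|Y(t)|^2$ and $E^Q|y(t)|^2$ are bounded. By (3.3), the component of $X$ in $\ker\Pi$ solves a stable affine equation driven by $Y$, $y$ and Brownian noise. Hence $E^Q|u(t)|^2\le c$, and Lemma 2.1 gives the claim. ∎

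**Proposition 4.1.** *Let $\eta\in(0,1)$. For all sufficiently large $\nu$ and sufficiently small $\varepsilon$, with thresholds depending only on $\eta$ and the model, there is a market control $(u,0)$ such that*
$$\limsup_{T\to\infty}\frac1TE^Q\!\int_0^T|y^+|^2dt\le e^{-(1-\eta)\nu^2/2},\qquad \limsup_{T\to\infty}\frac1TE^Q\!\int_0^T|u|^2dt\le(C_*+\eta)\nu^2 .$$

*Proof.* Choose a reserve $k$, a strategy for it, and $\eta_1>0$ such that $\bar k=k+\eta_1\mathbf 1$ has $\|\bar k\|^2<C_*+\eta$. Put $\bar u=-H'\Omega^{-1}\bar k$. Then $H\bar u=-\bar k$ and $|\bar u|=\|\bar k\|$.

*Discretizing the noise.* Let $t_j=j\Delta$. Put
$$\chi=\frac{W^Q(t_j)-W^Q(t_{j-1})}\Delta\quad\text{on }[t_j,t_{j+1}),\ j\ge1,$$
and $\chi=0$ on $[0,\Delta)$. Obtain $\hat w$ from $\chi/\nu$ by rounding each coordinate towards zero to a multiple of $\sqrt\Delta$.

*Episodes.* An episode begins at a grid time $s$ if $\hat w(s)\ne0$ and no episode is running. During the episode we feed $\hat w(s+\cdot)$ to the strategy for (GII), obtaining a control $\hat u$ and a state $\hat x$. At each grid time $t\ge s$:

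- the episode *ends* if $t\ge s+1$ and $|\hat x(t)|\le\sqrt\Delta$, and a new one may then begin at $t$;
- otherwise it is *aborted* if $\int_s^{t+\Delta}|\hat w|^2>1$, and the step $[t,t+\Delta)$ is then skipped.

Outside episodes set $\hat x=0$ and $\hat u=0$. Thus $A\hat x+\Sigma\hat u\le k$ a.e.

The histories of a running episode form a finitely branching tree. An infinite branch would be a lattice-valued step function of energy at most $1$. It would have compact support, so $\hat x\to0$ and the episode would end. By König's lemma the tree is finite. Hence episodes last at most some time $\ell$, and $|\hat x|$ and $\int|\hat u|^2$ are at most $c_\Delta$ in each episode. These bounds do not depend on $\nu$.

*The control.* Let $u=\nu(\bar u+\hat u)$. On $[t_j,t_{j+1})$ it depends only on $W^Q$ up to time $t_j$. So $u$ and $W^Q=W-\int u\,dt$ are well defined by recursion on $j$. A given grid time starts an episode with probability at most $\mathbb Q(\hat w(\Delta)\ne0)$, which tends to $0$ as $\nu\to\infty$. This proves the second estimate.

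*The first estimate.* Write $X=\bar X+\nu\hat x+e_1+e_2+e_3$, where $\dot{\bar X}=b+B\bar X+\nu\Lambda\bar u$ and $\bar X(0)=X(0)$. Each $e_i$ solves a linear equation with the stable matrix $B$, as follows.

- The process $e_1$ is driven by $\Lambda(dW^Q-\chi\,dt)+\varepsilon\,d\tilde W^Q$, so it is centred Gaussian. Each coordinate of $W^Q(t)-\int_0^t\chi$ has variance at most $2\Delta$. Integration by parts gives $E^Q|e_1|^2\le c(\Delta+\varepsilon^2)$.

- The process $e_2$ is driven by the rounding error $\Lambda(\chi-\nu\hat w)$ and by jumps $\nu\hat x(t-)$ when episodes end. These times are at least one unit apart, so $|e_2|\le c\nu\sqrt\Delta$.

- The process $e_3$ is driven by the corresponding jumps at aborts and by $\nu\Lambda\hat w$ on skipped steps.

An abort at $t$ implies that $\Theta_t:=\int_{(t-\ell)^+}^{t+\Delta}|\chi|^2>\nu^2$, and it contributes at most $c_\Delta\sqrt{\Theta_t}$ to $e_3$. The variable $\Theta_t$ is chi-squared with at most $c_\Delta$ degrees of freedom. Minkowski's inequality and the stability of $B$ give
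$$\sup_tE^Q|e_3(t)|^2\le c_\Delta\sup_jE^Q[\Theta_{t_j};\Theta_{t_j}>\nu^2]\le e^{-(1+o(1))\nu^2/2}.$$

Fix $\Delta$ so small that $|Ae_2|\le\eta_1\nu/4$ and, for $\varepsilon^2\le\Delta$, each coordinate of $Ae_1$ has variance at most $\eta_1^2/8$. As $t\to\infty$, the vector $a-r\mathbf 1+A\bar X+\nu\Sigma\bar u$ tends to $\bar\delta-\nu\bar k$. For large $\nu$ and a.e. large $t$, therefore,
$$y\le-\tfrac12\eta_1\nu\mathbf 1+Ae_1+Ae_3 .$$
So $E^Q|y^+|^2\le c_\Delta e^{-\nu^2}+e^{-(1+o(1))\nu^2/2}$, as required. ∎

*Proof of the upper bound in Theorem 2.2(ii).* Take $\nu^2=2\log\kappa_*/(1-\eta)$, so that the first bound in Proposition 4.1 equals $1/\kappa_*$. If $\kappa=\kappa_*$, Lemma 2.1 gives
$$\kappa(\overline\rho-r)\le c+\tfrac12(C_*+\eta)\nu^2.$$

If $\kappa>\kappa_*=\varepsilon^{-2}$, keep $u$ as the same functional of $W^Q$ and keep $y=\delta+\Sigma u$. Use instead the market control
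$$\big(u-\Sigma^\dagger y^+,\ \varepsilon^{-1}\Lambda\Sigma^\dagger y^+\big).$$
The two corrections cancel in the equation for $X$, so the $\mathbb Q$-law of $(X,u,y)$ is unchanged. The mean excess return is now $y-y^+\le0$. Lemma 2.1 gives
$$\kappa(\overline\rho-r)\le\tfrac12\big(\nu\sqrt{C_*+\eta}+c\big)^2.$$
In both cases divide by $\log\kappa_*$, let $\kappa_*\to\infty$, and then let $\eta\to0$. ∎

***Step 4.*** We now construct the investor's strategy, assuming that a long mode exists. By concavity, $\kappa\mathcal L_T(h\kappa_*/\kappa)\ge\kappa_*\mathcal L_T(h)$. It therefore suffices to treat $\kappa=\kappa_*$, so from now on $\kappa\varepsilon^2\le1$.

The investor will repeatedly superhedge, with long positions only, a claim that pays if $|Y|$ is below $\kappa$ after a time $\tau$. Under the physical measure the claim almost always pays. Its price is appreciably below par unless the market holds a reserve.

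Fix $\eta\in(0,1)$ and a mesh $\Delta$. Put
$$\nu^2=2(1-\eta)\log\kappa,\qquad N=\lceil(\log\kappa)^2/\Delta\rceil,\qquad\tau=N\Delta,\qquad Z=U^{-1}L .$$
Let $\Gamma_t=\int_0^te^{Us}L\Sigma\Sigma'L'e^{U's}ds$, which is positive definite for $t>0$. Let $\xi_t$ be centred Gaussian with covariance $\Gamma_t$, and let $\Phi=1-\bar\Phi$ be the standard normal distribution function. Let $\mathcal C$ be the cone of vectors $\int_0^\Delta e^{Us}Lp(s)\,ds$ with $p\ge0$ bounded.

Starting from $F_0(z)=\kappa-|z|$, define
$$\tilde F_j(z)=\sup_{\zeta\in\mathcal C}F_j(z-\zeta),\qquad F_{j+1}(z)=\inf_{(\alpha,p)}\frac{\alpha+p'e^{U\Delta}z}{\sqrt{1+p'\Gamma_\Delta p}},$$
where the infimum runs over all affine majorants $z\mapsto\alpha+p'z$ of $\tilde F_j$. The first operation is the face-lifting of Broadie, Cvitanić and Soner [4]. Working with $\Phi^{-1}$ of a price is suggested by Ehrhard's inequality and Borell's proof of it [2].

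By induction, all these functions are concave, at most $\kappa$, and nonnegative at $0$. They are $c_\Delta$-Lipschitz, since the slopes in the infimum are bounded. Write $F=F_N$.

**Lemma 4.2.** (a) *We have $E\,\Phi(\tilde F_j(e^{U\Delta}z+\xi_\Delta))\le\Phi(F_{j+1}(z))$.*

(b) *If $k\ge0$, $\nu_1\ge1$ and $F(\nu_1Zk)>\nu_1$, then the hypothesis of Lemma 3.2 holds with $\varrho=\kappa+|Zk|$.*

*Proof.* For (a), apply the identity $E\Phi(\alpha+p'\xi_\Delta)=\Phi\big(\alpha/\sqrt{1+p'\Gamma_\Delta p}\big)$ to each affine majorant.

For (b), take the majorant that touches $\tilde F_j$ at $e^{U\Delta}z+\zeta$. The Cauchy–Schwarz inequality gives
$$F_{j+1}(z)\le\Big(\big[\tilde F_j(e^{U\Delta}z+\zeta)^+\big]^2+\zeta'\Gamma_\Delta^{-1}\zeta\Big)^{1/2}\qquad\text{for all }z,\zeta. \tag{4.1}$$
In (3.2) put $v=\nu_1(z+Zk)$ and $p=\nu_1(k-y)$. Then $\dot v=Uv+L(\nu_1\Sigma w-p)$, and $y\le k$ means $p\ge0$. Over one step,
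$$v((j+1)\Delta)=e^{U\Delta}v(j\Delta)+\zeta-\zeta_1 .$$
Here $\zeta$ comes from the disturbance and satisfies $\zeta'\Gamma_\Delta^{-1}\zeta\le\nu_1^2\int_{j\Delta}^{(j+1)\Delta}|w|^2$. We may choose any $\zeta_1\in\mathcal C$ after seeing $\zeta$. By (4.1) and the definition of $\tilde F_j$, we can choose it so as to maintain
$$F_{N-j}(v(j\Delta))>\nu_1\Big(1-\int_0^{j\Delta}|w|^2\Big)^{1/2}.$$
At $j=N$ this gives $|v(\tau)|<\kappa$, so $|z(\tau)|\le\kappa+|Zk|$. ∎

**Lemma 4.3.** *Choose $\Delta$ small and then $M$ large, depending on $\eta$. For all large $\kappa$ there exist $\alpha\in\mathbb R$, $p\in\mathbb R^d$ and $q\in\mathbb R^m_+$, with $|p|+|q|\le c_\Delta M\nu$, such that*
$$M\nu(\nu-F(z))^+\ge\alpha-p'z\quad\text{for all }z, \tag{4.2}$$
*and such that $\mu=Z'p+q$ satisfies $\alpha-\frac12\mu'\Omega\mu\ge\frac12(C_*-\eta)\nu^2$.*

*Proof.* Consider the finite, convex and coercive function
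$$\Psi(k)=M\nu(\nu-F(Zk))^++M\nu\,\mathbf 1'k^-+\tfrac12\|k\|^2 .$$
Suppose that $\Psi(\nu k)\le C_*\nu^2/2$. Then
$$\|k\|^2\le C_*,\qquad \mathbf 1'k^-\le \frac{C_*}{2M},\qquad F(\nu Zk)\ge\nu\Big(1-\frac{C_*}{2M}\Big).$$
The Lipschitz bound gives $F(\nu Zk^+)>\nu_1:=(1-c_\Delta/M)\nu$. Apply Lemmas 4.2(b) and 3.2 to $k^+\nu/\nu_1$. Since $\kappa e^{-\gamma\tau}\to0$, we obtain
$$\sqrt{C_*}\le\|k\|+c\sqrt\Delta+c_\Delta/M+o(1).$$
With the stated choice of parameters it follows that $\min\Psi\ge\frac12(C_*-\eta)\nu^2$.

Let $k^*$ be the minimizer. By the subdifferential sum rule, $\Omega^{-1}k^*=Z'p+q$. Here $-p$ is a subgradient of $M\nu(\nu-F)^+$ at $Zk^*$, and $-q$ is a subgradient of $M\nu\mathbf 1'k^-$ at $k^*$. In particular $0\le q\le M\nu\mathbf 1$, and the second term of $\Psi(k^*)$ equals $-q'k^*$.

Choose $\alpha$ so that (4.2) is an equality at $Zk^*$. Then $\min\Psi=\alpha-\mu'k^*+\frac12\|k^*\|^2=\alpha-\frac12\mu'\Omega\mu$. ∎

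We next define the price $\pi(s,z)$ of the claim at age $s\in[0,\tau]$. Put $\pi(\tau,z)=1+\Phi(F_0(z))$ and
$$\pi(\tau-j\Delta-t,z)=1+E\,\Phi(\tilde F_j(e^{Ut}z+\xi_t)),\qquad0<t\le\Delta,\quad0\le j<N .$$
Set $\psi=\log(2/\pi)$ and, for $s<\tau$,
$$\mathsf h=L'\nabla\pi/\pi,\qquad \mathsf g=\Pi'\nabla\pi/\pi.$$
Since $1\le\pi\le2$, we have $(2-\pi)/2\le\psi\le2-\pi$. With Lemma 4.2(a) this gives
$$\psi(0,z)\ge\tfrac12\bar\Phi(F(z)),\qquad\psi(\tau,z)\le\bar\Phi(\kappa-|z|). \tag{4.3}$$

**Lemma 4.4.** *We have $\mathsf h\ge0$ and $|\mathsf h|^2+|\mathsf g|^2\le c_\Delta\psi$. For each starting time $t_0$, with all functions evaluated at $(t-t_0,Y(t))$, the process*
$$\psi+\int\Big(\mathsf h'dR-\tfrac12|\Sigma'\mathsf h|^2dt+\varepsilon\,\mathsf g'd\tilde W+c_\Delta\varepsilon^2dt\Big)$$
*is nondecreasing on $[t_0,t_0+\tau]\cap\mathbb R_+$.*

The proof is in the Appendix.

*Proof of the lower bound in Theorem 2.2(ii).* Let $\omega(s)=(1+s)\tau^{-4}$ and define
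$$h(t)=\frac q\kappa+\int_0^\tau\omega(s)\,\mathsf h(s,Y(t))\,ds,\qquad g(t)=\int_0^\tau\omega(s)\,\mathsf g(s,Y(t))\,ds . \tag{4.4}$$
For large $\kappa$ we have $\int\omega\le\tau^{-2}\le\frac12$, and $h\in\mathcal H_0$.

*A pathwise bound.* The strategy $h$ is a convex combination of $2q/\kappa$, the strategies $\mathsf h(s,Y)$ and $0$. Use the concavity of (1.3), and substitute $s=t-t_0$ by the stochastic Fubini theorem; the integrands are bounded.

For each $t_0\in[-\tau,T]$, integrate the weight $\omega(t-t_0)$ against the nondecreasing process of Lemma 4.4 over $[0,T]\cap[t_0,t_0+\tau]$, and integrate the $\psi$ term by parts. The claims still open at time $T$ cost at most $\int\omega\le1$ in total. Since $\omega(\tau)\le1$, we obtain
$$\begin{aligned}\mathcal L_T(h)\ge{}&\frac{q'R(T)}\kappa-\frac{|\Sigma'q|^2T}{\kappa^2}-\varepsilon\int_0^Tg'd\tilde W-c_\Delta\varepsilon^2T-1\\&+\int_0^T\Big[\tau^{-4}\psi(0,Y)-\psi(\tau,Y)+\tau^{-4}\int_0^\tau\psi(s,Y)\,ds\Big]dt .\end{aligned} \tag{4.5}$$

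For large $\kappa$, the three terms in the bracket satisfy
$$\kappa\tau^{-4}\psi(0,z)\ge M\nu(\nu-F(z))^+-\frac{|z|^2}{2\nu^2}, \tag{4.6}$$
$$\kappa\psi(\tau,z)\le1+\frac{|z|^2}{2\nu^2}, \tag{4.7}$$
$$\kappa\tau^{-4}\int_0^\tau\psi(s,Y)\,ds\ge\nu\kappa^2\varepsilon^2|g|^2. \tag{4.8}$$

For (4.6) we may assume $F(z)\le\nu$. By (4.3) the left side is at least $\frac12\kappa\tau^{-4}\bar\Phi(\nu)\ge\kappa^{\eta/2}$. Since $F(z)\ge-c_\Delta|z|$, the right side is at most $M\nu^2+c_\Delta M^2\nu^4$, which is smaller.

For (4.7), use (4.3) if $|z|\le\kappa/2$, and $\psi\le1$ otherwise.

For (4.8), Lemma 4.4 and the Cauchy–Schwarz inequality give $|g|^2\le c_\Delta\tau^{-5}\int_0^\tau\psi(s,Y)\,ds$. Moreover $\kappa\varepsilon^2\le1$ and $\nu/\tau\to0$.

Combining (4.2) with (4.5)–(4.8) gives
$$\kappa\mathcal L_T(h)\ge\alpha T+\Xi_1-\Xi_2-\Xi_3-c_\Delta T-\kappa,$$
where
$$\Xi_1=q'R(T)-p'\!\int_0^T\!Y\,dt,\qquad\Xi_2=\nu^{-2}\!\int_0^T\!|Y|^2dt,\qquad\Xi_3=\kappa\varepsilon\!\int_0^T\!g'd\tilde W-\nu\kappa^2\varepsilon^2\!\int_0^T\!|g|^2dt .$$

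*Exponential moments.* The variable $e^{2\nu\Xi_3}$ is a stochastic exponential, so its mean is at most $1$.

Under the physical measure, $Y$ is Gaussian with bounded mean and exponentially decaying covariance. Its covariance operator on $L^2[0,T]$ therefore has norm at most $c$ and trace at most $cT$. Hence $Ee^{2\nu\Xi_2}\le e^{cT}$ for large $\nu$.

Finally, (3.1) gives
$$\Xi_1=\mu'R(T)-p'U^{-1}\big(Y(T)-Y(0)-\varepsilon\Pi\tilde W(T)\big).$$
By (2.2), $\Xi_1$ is Gaussian with mean $\mu'\bar\delta\,T+o(T)$ and variance $(\mu'\Omega\mu+O(\varepsilon^2\nu^2))T+o(T)$.

Apply Hölder's inequality with exponents $\nu/(\nu-1)$, $2\nu$ and $2\nu$. Since $|\mu|=O(\nu)$, Lemma 4.3 gives
$$\kappa(\underline\rho-r)\ \ge\ \alpha-\tfrac12\mu'\Omega\mu-O(\nu)\ \ge\ (1-\eta)(C_*-\eta)\log\kappa-O\big(\sqrt{\log\kappa}\big).$$
As $\eta$ is arbitrary, Theorem 2.2 is proved. ∎

The same constant governs the long-only version of the down-side risk problem of [9].

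**Corollary 4.5.** *Assume* (A) *and $\varepsilon=0$. For $\beta>0$, let $I(\beta)$ be either the lower or the upper limit, as $T\to\infty$, of*
$$-\frac1T\log\inf_{h\in\mathcal H_+}P\big(V^h(T)\le e^{(r+\beta)T}\big).$$
*If there is no long mode, then $I$ is bounded. Otherwise $I(\beta)\sim C_*\log(1/\beta)$ as $\beta\downarrow0$.*

*Proof.* Let $D=\{\mathcal L_T(h)\le\beta T\}$. With $\kappa=1/\beta$, Markov's inequality gives $P(D)\le e^TEe^{-\kappa\mathcal L_T(h)}$. Theorem 2.2(ii) then gives the lower bound on $I$.

For the upper bounds, (2.1) gives, for every $h\in\mathcal H_+$,
$$\mathbb Q(D^c)\le\frac{c}{\beta T}E^Q\int_0^T|y^+|^2dt+e^{-\beta T/4}.$$
The entropy inequality gives $\mathbb Q(D)\log(1/P(D))\le\mathrm{Ent}_T+\log2$.

If there is no long mode, use the measure from the proof of Theorem 2.2(i). Otherwise use Proposition 4.1 with $e^{-(1-\eta)\nu^2/2}=\beta^{1+\eta}$. Let $T\to\infty$, $\beta\to0$ and $\eta\to0$, in that order. ∎

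## Appendix A. Proof of Lemma 4.4

*Sign of $\mathsf h$.* The function $\tilde F_j$ is nondecreasing along every direction in the closure of $\mathcal C$. That closure contains the columns of $e^{Ut}L$ for $0\le t\le\Delta$. Hence $L'\nabla\pi\ge0$.

*Derivative bounds.* Inside each step, $\pi$ is a Gaussian convolution. It is therefore smooth and solves
$$\partial_s\pi+(Uz)'\nabla\pi+\tfrac12\operatorname{tr}(L\Sigma\Sigma'L'\nabla^2\pi)=0 .$$
The normal density $\dot\Phi$ satisfies $\dot\Phi^2\le c\bar\Phi$. The Lipschitz bound on $\tilde F_j$ and Jensen's inequality then give
$$|\nabla\pi|^2\le c_\Delta(2-\pi)\le c_\Delta\psi.$$

If $p$ is a supergradient of $\tilde F_j$ at $z$, then
$$\Phi(\tilde F_j(z+v))\le\Phi(\tilde F_j(z))+\dot\Phi(\tilde F_j(z))\,p'v+|p'v|^2 .$$
So $\Phi\circ\tilde F_j$ is semiconcave with constant $c_\Delta$, and averaging gives $\nabla^2\pi\le c_\Delta I$.

*Monotonicity.* By Itô's formula and (3.1), inside a step
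$$d\psi+\mathsf h'dR-\tfrac12|\Sigma'\mathsf h|^2dt+\varepsilon\,\mathsf g'd\tilde W=\frac{\varepsilon^2}2\Big(|\mathsf g|^2-\frac{\operatorname{tr}(\Pi\Pi'\nabla^2\pi)}\pi\Big)dt\ \ge\ -c_\Delta\varepsilon^2dt .$$
Since $\mathsf h$ and $\mathsf g$ are bounded, the integrated inequality extends to the left limit at the end of the step.

At age $\tau-j\Delta$, the left limit of $\pi$ is $1+\Phi(\tilde F_j)$. Its value there is at most $1+\Phi(F_j)$, by Lemma 4.2(a) if $j\ge1$ and by definition if $j=0$. Since $F_j\le\tilde F_j$, all jumps of $\psi$ are upward. ∎
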